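# THE WORST-CASE COST OF NOT COARSENING IN ADAPTIVE MULTILEVEL METHODS FOR NONCONVEX PDE-CONSTRAINED OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how the worst-case work of adaptive multilevel optimization depends on the number of mesh coarsenings. The problems are nonconvex and are governed by the Poisson equation, with a source that depends nonlinearly on a control in a Hilbert space. The data and their first two derivatives are bounded, and all states and adjoint states admit adaptive approximation at rate $s\le p/d$ by elements of degree $p$ in dimension $d$. A method obtains local information about the data at finite element states and pays for each evaluation with the size of its current mesh. With at most $K$ coarsenings, the optimal work for reaching an optimality residual $\varepsilon$ has order $\varepsilon^{-2-1/s}(1+\varepsilon^{-3/2}/(K+1))$. Hence methods that only refine lose exactly a factor of order $\varepsilon^{-3/2}$. The lower bound covers randomized methods on shape regular meshes. The upper bound uses an idealized mesh selection and undiscretized controls. We also show that the multilevel SQP method of Ziems and Ulbrich, with exact Hessians and exact solves, can require work of order at least $\varepsilon^{-4-1/s}$.

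**Key words.** PDE constraints, adaptive finite elements, coarsening, multilevel methods, nonconvex optimization, lower complexity bounds.

## 1. Introduction.

We study the work that adaptive finite element methods need to find approximately stationary points of problems

$$\min_{y\in Y,\;u\in U} f(y,u)\quad\text{subject to}\quad C(y,u):=-\Delta y-B(u)=0. \tag{1.1}$$

Here $Y=H_0^1(\Omega)$, the control space $U$ is a separable Hilbert space, and $f:Y\times U\to\mathbb R$ and $B:U\to Y^*$ are bounded together with their first two derivatives. Convexity is not assumed. We suppose that each state and each adjoint state can be approximated to accuracy $\varepsilon$ on a suitable mesh with $O(\varepsilon^{-1/s})$ elements. The rate $s$ is at most the usual rate $p/d$ for elements of degree $p$ in dimension $d$. Thus $\varepsilon^{-1/s}$ represents the cost of one simulation.

Ziems and Ulbrich [21] prove global convergence of a trust-region SQP method that refines its mesh whenever error estimators become large relative to the discrete optimality residuals. Their aim is to do most iterations on coarse meshes, so that optimization costs about as much as a few simulations. The meshes only become finer, and elements introduced for one iterate are carried through all later iterations. We ask whether better steps or better refinement rules can prevent this accumulation.

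In the worst case they cannot. Let a method access the data through local evaluations at finite element states, and charge each evaluation with the number of elements of the current mesh. Put

$$\Phi(\varepsilon,K):=\varepsilon^{-1/s}\Big(1+\frac{\varepsilon^{-3/2}}{K+1}\Big),\qquad K\in\mathbb N_0\cup\{\infty\}. \tag{1.2}$$

For every method that coarsens at most $K$ times, there is a problem on which reaching residual $\varepsilon$ requires order $\varepsilon^{-2}$ evaluations on meshes with at least order $\Phi(\varepsilon,K)$ elements (Theorem 3.5). A gradient method attains both orders (Theorem 4.4). The method of [21] can be more expensive than the best method without coarsening (Theorem 5.1). The resulting worst-case orders are the following.

| Method | Largest mesh | Work |
|---|---|---|
| best method with unrestricted coarsening | $\varepsilon^{-1/s}$ | $\varepsilon^{-2-1/s}$ |
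| best method without coarsening | $\varepsilon^{-3/2-1/s}$ | $\varepsilon^{-7/2-1/s}$ |
| [21, Algorithm 3.9], exact Hessians and solves | at least $\varepsilon^{-2-1/s}$ | at least $\varepsilon^{-4-1/s}$ |

The first row is the expected product of an iteration count and a simulation cost. Our contribution is the exact dependence on $K$, together with the last row. For linear elements in the plane and $s=1/2$, the three work exponents are $4$, $11/2$ and $6$.

The exponent $3/2$ has a geometric explanation. A descent path with slope $\varepsilon$ can have length $\varepsilon^{-1}$. We show that one mesh with $O(\varepsilon^{-1/s})$ elements serves a whole ball of controls of radius $\sqrt\varepsilon$, in any dimension. So $\varepsilon^{-3/2}$ meshes suffice along the path. The lower bound forces every method to resolve that many states with disjoint supports.

Global convergence with adaptive discretizations has been extended to control constraints and nonsmooth terms in [1, 12, 20]. For a prescribed hierarchy of levels, [14] proves an $O(\varepsilon^{-2})$ iteration bound. For a single elliptic equation, [5] obtained optimal adaptive rates with a coarsening step, and [8, 17] showed that this step is unnecessary. Refinement alone also gives optimal rates for convex elliptic control problems [13]. Our measure of work is the cumulative mesh size used in [11]. Coarsening is a familiar tool for moving interfaces and singularities, see [3], but we know of no earlier lower bound that establishes its necessity in optimization.

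The bound $\varepsilon^{-2}$ on the number of evaluations is sharp for particular methods by [7] and for all local methods by [6]. Lower bounds for noisy, biased and multi-fidelity information appear in [2, 10, 15]. In those models, the price of an evaluation does not grow because of earlier evaluations. We use the chain construction of [6] and the idea from [2] of concealing the next link of the chain by a smooth cutoff. The additional ingredients are links of different widths and their coupling to localized states.

The hard problems depend on $\varepsilon$ and have nonlocal objectives. Those of Theorem 3.5 also depend on the method and have infinite-dimensional controls. They do not contradict good performance on particular problems such as the examples in [21]. Our upper bound shows that the lower bound is sharp in the stated model, and it does not account for the cost of selecting meshes.

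Section 2 fixes the problem class and the cost model. Sections 3 and 4 prove the lower and the upper bound. Section 5 treats the algorithm of [21].

We write $a\lesssim b$ if $a\le cb$ with a constant depending only on the quantities $\Omega,\mathcal T_0,\gamma,p,s$ introduced below, and $a\simeq b$ if also $b\lesssim a$.

## 2. Discretization, optimality conditions and cost.

### 2.1. Discretization.

Let $\Omega\subset\mathbb R^d$, $d\ge2$, be a bounded polyhedral Lipschitz domain, and equip $Y$ with the norm $\|v\|=\|\nabla v\|_{L^2(\Omega)}$. Fix a conforming simplicial triangulation $\mathcal T_0$ whose labeling satisfies the matching condition of [18]. Its conforming refinements by newest vertex bisection are called *bisection meshes*. For these we write $|\mathcal T|=\#\mathcal T-\#\mathcal T_0$.

A *mesh* is any conforming simplicial triangulation of $\Omega$ with shape regularity constant at most $\gamma$. We fix $\gamma$ large enough to include all bisection meshes. The local mesh size is $h_{\mathcal T}|_T=\operatorname{diam}T$. Let $Y_{\mathcal T}\subset Y$ be the Lagrange space of fixed degree $p\ge1$, let $P_{\mathcal T}$ be the orthogonal projection onto it, and put $P_{\mathcal T}^\perp=I-P_{\mathcal T}$. The best adaptive approximation error is

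$$\sigma_n(v)=\min\{\|P_{\mathcal T}^\perp v\|:\ \mathcal T\text{ a bisection mesh},\ |\mathcal T|\le n\},\qquad n\in\mathbb N.$$

Let $\mathbb F$ consist of the elements of $\mathcal T_0$ and all their descendants. A *tree* is a finite set $\mathcal A\subset\mathbb F$ that is closed under taking parents. Bisecting exactly the elements of $\mathcal A$ yields a possibly nonconforming partition $\Pi(\mathcal A)$. Define

$$e_T(v)=\min_{q\in\mathcal P_p}\|\nabla(v-q)\|_{L^2(T)}^2,\qquad E_{\mathcal A}(v)=\sum_{T\in\Pi(\mathcal A)}e_T(v).$$

We use three published results.

1. Two bisection meshes have a common refinement, their *overlay*, which is a bisection mesh with $|\mathcal T\oplus\mathcal T'|\le|\mathcal T|+|\mathcal T'|$; see [8, 17]. In particular, $\sigma_{2n}(v+w)\le\sigma_n(v)+\sigma_n(w)$.
2. Every $\Pi(\mathcal A)$ is refined by a bisection mesh $\mathcal T$ with $|\mathcal T|\lesssim\#\mathcal A$; see [5, 18].
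3. For bisection meshes, $\sum_{T\in\mathcal T}e_T(v)\le\|P_{\mathcal T}^\perp v\|^2\lesssim\sum_{T\in\mathcal T}e_T(v)$ for all $v\in Y$; see [19].

Consequently, for every tree $\mathcal A$ there is a bisection mesh $\mathcal T$ with

$$|\mathcal T|\lesssim\#\mathcal A,\qquad \|P_{\mathcal T}^\perp v\|^2\lesssim E_{\mathcal A}(v)\quad\forall v\in Y. \tag{2.1}$$

### 2.2. Assumptions and optimality conditions.

Let $S(u)=(-\Delta)^{-1}B(u)$ be the state. Since $-\Delta:Y\to Y^*$ is an isometric isomorphism, we may specify $S$ instead of $B$. Gradients are Riesz representatives, and $Y\times U$ carries the Hilbert product norm.

Fix $0<s\le p/d$. The class $\mathfrak P_s$ consists of the problems (1.1) with the following properties.

**A.1.** The maps $f$ and $S$ are twice continuously Fréchet differentiable. Their values and their first and second derivatives have norm at most $1$.

**A.2.** For all $u\in U$ and $n\in\mathbb N$, we have $\sigma_n(S(u))\le n^{-s}$ and $\sigma_n(\nabla_yf(S(u),u))\le n^{-s}$.

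The adjoint state is $-\nabla_yf(S(u),u)$. Thus A.2 says that each state and each adjoint state can be approximated at rate $s$, on meshes that may depend on $u$. These problems satisfy the assumptions that [21, section 3.2.1] makes on the data, on the product of any ball in $Y$ with $U$.

The Lagrangian is $l(y,u,\lambda)=f(y,u)+(\lambda,y-S(u))_Y$. The optimality residual of [21, Theorem 4.15] becomes

$$\operatorname{res}(y,u,\lambda)=\|\nabla_yf(y,u)+\lambda\|+\|\nabla_uf(y,u)-S'(u)^*\lambda\|+\|y-S(u)\|. \tag{2.2}$$

A triple is *$\varepsilon$-stationary* if its residual is at most $\varepsilon$.

### 2.3. Methods and their cost.

In an *evaluation*, a method chooses a mesh $\mathcal T$ and a point $(y,u)\in Y_{\mathcal T}\times U$. It pays $\#\mathcal T$ and receives the germ of $(f,S)$ at $(y,u)$. This means that its decisions must agree on any two problems whose data coincide near all points evaluated so far. All other computations are free.

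The method knows $U$, $s$ and $\varepsilon$, and its decisions may depend measurably on a random seed. It ends by returning its last evaluation point and a multiplier in the last finite element space. We require that it ends almost surely on every problem in $\mathfrak P_s$, successfully or not. This is no restriction for lower bounds on work, since a method can be stopped when its budget is spent.

A transition between successive meshes $\mathcal T,\mathcal T'$ is a *coarsening* unless $h_{\mathcal T'}\le h_{\mathcal T}$ almost everywhere. One coarsening may replace the entire mesh.

An evaluation supplies all derivatives in the infinite-dimensional spaces. It therefore supplies exact residuals, all estimators computed from them, and the solutions of all linearized problems. In particular, [21, Algorithm 3.9] is a method with $K=0$ whenever its meshes are as above and its Hessian approximations, solvers and markings use only such information.

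## 3. A lower bound for all methods.

### 3.1. Localized oscillating states.

We begin with functions that are cheap to approximate separately but expensive to approximate on one mesh.

LEMMA 3.1. *Let $\delta>0$ be sufficiently small and let $1\le M\le\delta^{-2}$ be an integer. There are functions $\varphi_1,\dots,\varphi_M\in C_c^\infty(\Omega)$ of norm one, and sets $Z(\mathcal T)\subset\{1,\dots,M\}$ defined for all meshes, such that:*

*(i) $\sigma_n(\delta\varphi_m)\lesssim n^{-s}$ for all $m,n$;*

*(ii) $\|P_{\mathcal T}^\perp\varphi_m\|\le1/2$ implies $m\in Z(\mathcal T)$;*

*(iii) $\#\mathcal T\gtrsim\delta^{-1/s}\,\#Z(\mathcal T)$;*

*(iv) $h_{\mathcal T'}\le h_{\mathcal T}$ almost everywhere implies $Z(\mathcal T)\subset Z(\mathcal T')$.*

*Proof.* Choose cubes $Q_1,\dots,Q_M\subset\Omega$ with side $H\simeq M^{-1/d}$ and mutual distance at least $H$. Put $\nu=\lceil\delta^{-1/(ds)}\rceil$ and divide each cube into $\nu^d$ cells of side $r=H/\nu$.

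Fix a nonzero $\beta\in C_c^\infty((0,1)^d)$ with $\int\nabla\beta\cdot\nabla q=0$ for all $q\in\mathcal P_p$. It exists because these are finitely many linear conditions. Place a scaled copy of $\beta$ with squared norm $\nu^{-d}$ in each cell of $Q_m$, and let $\varphi_m$ be their sum. Then $\|\varphi_m\|=1$ and $|\varphi_m|_{H^{p+1}}\simeq r^{-p}$.

For (i), let $0<h\le r$ and consider the tree $\mathcal A$ of simplices that meet $Q_m$ and have diameter greater than $h$. Simplices of generation $g$ have diameter $\simeq2^{-g/d}$, and the number of them that meet $Q_m$ is $\lesssim1+2^gH^d$. Hence

$$\#\mathcal A\lesssim1+|\log h|+(H/h)^d\lesssim(H/h)^d=\nu^d(r/h)^d,$$

where we used $|\log H|\lesssim\log(1/\delta)\lesssim\nu^d\le(H/h)^d$. The Bramble–Hilbert lemma gives $E_{\mathcal A}(\varphi_m)\lesssim(h/r)^{2p}$. By (2.1) and $s\le p/d$,

$$\sigma_n(\varphi_m)\lesssim\min\{1,(\nu^d/n)^{p/d}\}\le(\nu^d/n)^s\lesssim\delta^{-1}n^{-s}.$$

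For a constant $\Lambda$ chosen below, call an element *small* if its diameter is at most $\Lambda r$. We take $\delta$ so small that $\nu>\Lambda$. Let $m\in Z(\mathcal T)$ if small elements cover at least half the volume of $Q_m$. Property (iv) is immediate. A small element has volume at most $(\Lambda r)^d$ and meets at most one cube. Thus $\#\mathcal T\ge\nu^d\,\#Z(\mathcal T)/(2\Lambda^d)$, which is (iii).

For (ii), note that a cell of $Q_m$ contained in a single element contributes at least $\nu^{-d}$ to $\|P_{\mathcal T}^\perp\varphi_m\|^2$, by the choice of $\beta$. Such cells therefore fill at most a quarter of $Q_m$. Every point in any other cell lies within $\sqrt d\,r$ of the boundary of its element.

For an element $T$ meeting $Q_m$, put $D_T=\min\{\operatorname{diam}T,H\}$. The part of $T\cap Q_m$ within $\sqrt d\,r$ of $\partial T$ has volume $\lesssim rD_T^{d-1}$. Shrink $T$ to diameter $D_T$ about a point of $T\cap Q_m$. This gives a subset of $T$ with volume $\gtrsim D_T^d$ that lies within distance $H$ of $Q_m$. Consequently $\sum_TD_T^d\lesssim H^d$.

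If $T$ is not small, then $D_T\ge\Lambda r$. The boundary layers of these elements thus have total volume $\lesssim H^d/\Lambda$ in $Q_m$. Choose $\Lambda$ so that this volume is at most $H^d/4$. Then at least half of $Q_m$ is covered by small elements. ◻

### 3.2. Construction of the problems.

Let $J\ge2$ be a large integer and put

$$L=2^J,\qquad\delta=L^{-2},\qquad M=L^3=\delta^{-3/2}.$$

Take $\varphi_1,\dots,\varphi_M$ from Lemma 3.1. We form a chain of $N=M(J+L)$ links, divided into $M$ consecutive blocks. In each block, the links have the widths

$$2\delta,\ 4\delta,\ \dots,\ 2^J\delta=\sqrt\delta,\qquad\underbrace{\delta,\ \dots,\ \delta}_{L\text{ times}}.$$

The last $L$ links of a block are its *gates*. Let $w_i$ be the width of link $i$, let $m(i)$ be its block, and let $c(m)$ be the link of width $\sqrt\delta$ in block $m$. With $w_0=\delta$ we have

$$\delta\le w_i\le2w_{i-1},\qquad\sum_{i=1}^Nw_i\le3/\delta,\qquad N\le2\delta^{-2}. \tag{3.1}$$

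Link $c(m)$ will switch the state to $\delta\varphi_m$. Its width is chosen to keep $S''$ bounded, and the preceding links reach this width gradually to keep $f''$ bounded. The gates of block $m$ will be discoverable only from states close to $\delta\varphi_m$.

Fix an even function $\chi\in C^\infty(\mathbb R)$ that is nonincreasing on $[0,\infty)$, equals $1$ on $[0,1/2]$ and vanishes on $[1,\infty)$. Put $\omega=1-\chi$ and $\psi(t)=\operatorname{sign}(t)\,\omega(t)$, so that $\psi'=|\omega'|$. For a finite, possibly empty vector $z$, define

$$X(z)=\chi\Big(\big(\textstyle\sum_j\omega(z_j)^2\big)^{1/2}\Big).$$

Then $X(z)=1$ if all $|z_j|\le1/2$, and $X(z)=0$ if some $|z_j|\ge1$. The first two derivatives of $X$ are bounded independently of the dimension, since this holds for both $z\mapsto(\omega(z_j))_j$ and $z\mapsto\chi(|z|)$.

Let $U=\ell^2$, and let $v_1,\dots,v_N$ be orthonormal vectors, to be chosen later. Write

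$$\xi_i=(u,v_i),\qquad x_i=\xi_i/w_i,\qquad x_0=1,\qquad z_m=x_{c(m)}.$$

For blocks $m$ and gates $i$, put

$$\Theta_m(u)=\omega(2z_m)\,X\big((4z_{m'})_{m'>m}\big),\qquad R_i(u)=\omega(x_{i-1})\tanh(x_i)\,X\big((2\xi_j/\delta)_{j\ge i}\big).$$

The data are

$$S(u)=\delta\sum_{m=1}^M\Theta_m(u)\varphi_m, \tag{3.2}$$

$$F(u)=-\delta\sum_{i=1}^Nw_i\big[\psi(x_{i-1})+\omega(x_{i-1})\tanh x_i\big], \tag{3.3}$$

$$f(y,u)=F(u)+\delta^2\sum_{i\text{ gate}}R_i(u)\,\omega\big(2\|y-\delta\varphi_{m(i)}\|/\delta\big). \tag{3.4}$$

They are infinitely differentiable, and $B(u)=-\Delta S(u)\in C_c^\infty(\Omega)$.

For $0\le q\le N$, let $\mathsf P_q$ be the problem obtained by replacing $v_i$ with $0$ for $i>q$. It depends only on $v_1,\dots,v_q$. The hard problem is $\mathsf P_N$.

### 3.3. Auxiliary estimates.

LEMMA 3.2. *There is a constant $\Gamma\ge1$, independent of $\delta$, $q$ and the $v_i$, such that every $\mathsf P_q$ satisfies A.1 and A.2 with the bounds multiplied by $\Gamma$.*

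*Proof.* The map $u\mapsto\xi$ is linear with norm at most one, so it suffices to estimate derivatives with respect to $(y,\xi)$.

By (3.1), we have $|F|\le6$ and $|\partial F/\partial\xi_i|\lesssim\delta$. Hence $\|\nabla F\|\lesssim\delta\sqrt N\lesssim1$. The Hessian of $F$ is tridiagonal. The second derivatives of its $i$th summand are

$$\lesssim\frac{\delta w_i}{\min\{w_{i-1},w_i\}^2}\le\frac{4\delta}{w_i}\le4.$$

Thus $\|F''\|\lesssim1$.

If $\Theta_m\ne0$, then $|z_m|>1/4$ and $|z_{m'}|<1/4$ for all $m'>m$. The open sets $\{\Theta_m\neq0\}$ are therefore disjoint. Similarly,

$$R_i\ne0\quad\Longrightarrow\quad|\xi_{i-1}|>w_{i-1}/2\ge\delta/2,\qquad|\xi_j|<\delta/2\quad(j\ge i), \tag{3.5}$$

so the open sets $\{R_i\ne0\}$ are disjoint. For the sums in (3.2) and (3.4) it is thus enough to bound a single summand. The bounds extend to the boundaries of these sets by continuity.

Each differentiation of $\Theta_m$ contributes a factor $\lesssim\delta^{-1/2}$. Each differentiation of a summand in (3.4) contributes a factor $\lesssim\delta^{-1}$. We obtain $|f|+\|f'\|+\|f''\|\lesssim1$ and

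$$\|S\|\le\delta,\qquad\|S'\|\lesssim\sqrt\delta,\qquad\|S''\|\lesssim1,\qquad\|\nabla_yf\|\lesssim\delta. \tag{3.6}$$

Each state has the form $a\delta\varphi_m$ with $|a|\le1$. Moreover, $\nabla_yf(y,u)=a'(y-\delta\varphi_{m'})$ for some $m'$ and some $|a'|\lesssim1$, because $\omega'$ vanishes on $[0,1/2]$. So every adjoint state is a combination of at most two functions $\delta\varphi_m$ with bounded coefficients. Lemma 3.1(i) and the overlay estimate give A.2 up to a constant. ◻

Next we show that the residual stays large until the end of the chain is reached.

LEMMA 3.3. *Let $\delta$ be sufficiently small. For $\mathsf P_N$, the inequality $|x_N|<1$ implies $\operatorname{res}(y,u,\lambda)\ge\delta/4$ for all $y,\lambda\in Y$.*

*Proof.* Suppose that the residual is less than $\delta/4$. Then $\|y-S(u)\|<\delta/4$. By (3.6), we also have $\|\lambda\|\lesssim\delta$ and $\|S'(u)^*\lambda\|\lesssim\delta^{3/2}$.

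Let $j\ge1$ be the smallest index with $|x_j|<1$, and write $\partial_j$ for the derivative in direction $v_j$. Since $\omega(x_{j-1})=1$ and $\psi'=|\omega'|$,

$$\partial_jF=-\delta\tanh'(x_j)-\delta\frac{w_{j+1}}{w_j}\big[\psi'(x_j)+\omega'(x_j)\tanh x_{j+1}\big]\le-\delta\tanh'(1)<-0.4\,\delta.$$

The second term is absent if $j=N$.

We claim that $\partial_jf=\partial_jF$ at $(y,u)$. Let $i$ be a gate with $\partial_jR_i(u)\ne0$, and put $m=m(i)$. Then $c(m)\le i-1\le j$, and the inequalities in (3.5) hold in their non-strict form.

If $c(m)<j$, then $|z_m|\ge1$ by the choice of $j$. Otherwise $c(m)=i-1$, and (3.5) gives $|z_m|\ge1/2$. For $m'>m$, (3.5) gives $|z_{m'}|\le1/(2L)\le1/8$. Hence $\Theta_m(u)=1$ and $S(u)=\delta\varphi_m$. It follows that $\|y-\delta\varphi_m\|<\delta/4$, so the factor multiplying $R_i$ in (3.4) vanishes. This proves the claim.

The second term of (2.2) is therefore at least $0.4\,\delta-O(\delta^{3/2})$. For small $\delta$ this is a contradiction. ◻

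The last lemma describes what a single evaluation can reveal.

LEMMA 3.4. *Let $0\le q<N$ and suppose that $|(u,v_j)|<\delta/4$ for all $j>q$.*

*(i) For every $y$, the data of $\mathsf P_N$ and $\mathsf P_{q+1}$ coincide near $(y,u)$.*

*(ii) If $q+1$ is a gate of block $m$ and $\|y-\delta\varphi_m\|>\delta/2$, then the data of $\mathsf P_N$ and $\mathsf P_q$ coincide near $(y,u)$.*

*Proof.* The hypotheses persist in a neighborhood of $(y,u)$. Apart from $\tanh x_j$, the variable $\xi_j$ enters the data only through $\psi(x_j)$, $\omega(x_j)$, $\omega(2\xi_j/\delta)$ and, if $j=c(m')$, through $\omega(2z_{m'})$ and $\omega(4z_{m'})$. All these vanish for $|\xi_j|<\delta/4$, so they do not change when $\xi_j$ is replaced by zero.

The term $\tanh x_j$ is always multiplied by $\omega(x_{j-1})$, which vanishes for $j\ge q+2$. This proves (i).

In case (ii), the total coefficient of $\tanh x_{q+1}$ in $f$ is

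$$\delta^2\omega(x_q)\Big[-1+X\big((2\xi_j/\delta)_{j>q}\big)\,\omega\big(2\|y-\delta\varphi_m\|/\delta\big)\Big]=0.$$

So $\xi_{q+1}$ can be replaced by zero as well. ◻

### 3.4. Lower bound result.

THEOREM 3.5. *There are $c,\varepsilon_0>0$, depending only on $\Omega,\mathcal T_0,\gamma,p,s$, with the following property. Let $0<\varepsilon\le\varepsilon_0$ and $K\in\mathbb N_0\cup\{\infty\}$. Consider any method in the sense of section 2.3 that coarsens at most $K$ times.*

*Then there is a problem in $\mathfrak P_s$, with $U=\ell^2$ and infinitely differentiable data, on which the following holds with probability at least $9/10$. Either the returned triple is not $\varepsilon$-stationary, or at least $c\varepsilon^{-2}$ evaluations take place on meshes with at least $c\,\Phi(\varepsilon,K)$ elements.*

*Proof. Step 1: Normalization.* Replace the data of each $\mathsf P_q$ by $\tilde S=S/\Gamma$ and $\tilde f(y,u)=\Gamma^{-3}f(\Gamma y,u)$. By Lemma 3.2, the new problems belong to $\mathfrak P_s$. Their residuals satisfy

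$$\widetilde{\operatorname{res}}(y/\Gamma,u,\lambda/\Gamma^2)\ge\Gamma^{-3}\operatorname{res}(y,u,\lambda).$$

Choose the smallest $\delta=4^{-J}$ with $\delta>4\Gamma^3\varepsilon$, so that $\delta\simeq\varepsilon$. We run the method on the normalized problems but describe its runs in the original variables. This is possible because scaling preserves every $Y_{\mathcal T}$. By Lemma 3.3, a successful output on $\mathsf P_N$ has $|x_N|\ge1$.

*Step 2: Choice of the directions.* Suppose that $v_1,\dots,v_q$ have been chosen, where $0\le q<N$. Run the method on $\mathsf P_0,\dots,\mathsf P_q$ with a common seed. The set $\mathcal U_q$ of all controls evaluated in these runs is almost surely finite.

Coordinates of vectors in $\ell^2$ tend to zero. Hence the maximum over $\mathcal U_q$ of the modulus of the $k$th coordinate tends to zero almost surely, and thus in probability, as $k\to\infty$. We can therefore choose a previously unused standard basis vector $v_{q+1}$ with

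$$\mathbb P\Big(\max_{u\in\mathcal U_q}|(u,v_{q+1})|\ge\delta/4\Big)\le\frac1{10N}.$$

This choice does not depend on the realized seed. With probability at least $9/10$,

$$|(u,v_j)|<\delta/4\quad\text{for all }0\le q<j\le N\text{ and all controls }u\text{ of the run on }\mathsf P_q. \tag{3.7}$$

Fix a seed for which (3.7) holds and the run on $\mathsf P_N$ is successful.

*Step 3: Order of discovery.* For $q<N$, let $t_q$ be the first evaluation of this run at which the germs of $\mathsf P_N$ and $\mathsf P_q$ differ. It exists, because otherwise the two runs would agree and (3.7) would give $|x_N|<1$ at the output.

The first $t_q$ evaluation points are also those of the run on $\mathsf P_q$. By (3.7), Lemma 3.4 applies at all of them. Part (i) yields

$$t_0<t_1<\dots<t_{N-1}.$$

If $q+1$ is a gate of block $m$, part (ii) shows that the state at evaluation $t_q$ satisfies $\|y-\delta\varphi_m\|\le\delta/2$. This state lies in the current space $Y_{\mathcal T}$, so $m\in Z(\mathcal T)$ by Lemma 3.1(ii).

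We have thus found $ML=\delta^{-2}$ distinguished evaluations. Exactly $L$ of them belong to each block $m$, and their meshes satisfy $m\in Z(\mathcal T)$.

*Step 4: Counting elements.* The coarsenings divide the distinguished evaluations into at most $K+1$ consecutive groups. The first $a$ members of a group belong to at least $\lceil a/L\rceil$ different blocks. By Lemma 3.1(iii) and (iv), the mesh of the $a$th member satisfies

$$\#\mathcal T\gtrsim\delta^{-1/s}\lceil a/L\rceil.$$

At most $ML/2$ distinguished evaluations have rank $a\le ML/(2(K+1))$ in their group. Each of the others, at least $\delta^{-2}/2$ in number, uses a mesh with

$$\#\mathcal T\gtrsim\delta^{-1/s}\max\Big\{1,\frac{M}{2(K+1)}\Big\}\simeq\Phi(\varepsilon,K).\qquad ◻$$

REMARK 3.6. *A recursive method that returns to the coarse levels of a stored hierarchy may have large $K$. Its finest level nevertheless refines all meshes that it has used. By Step 3 and Lemma 3.1, in a successful run satisfying (3.7) this level has $\gtrsim\varepsilon^{-3/2-1/s}$ elements, whatever the value of $K$.*

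## 4. A multilevel algorithm that attains the bound.

Adding a separate mesh for each of $\varepsilon^{-2}$ iterates gives only the bound $O(\varepsilon^{-2-1/s})$ on the number of elements. To match Theorem 3.5 we need meshes that remain accurate for many iterations.

### 4.1. One mesh for a ball of controls.

It is known that nonlinear approximation need not improve worst-case rates on Hilbert space balls, see [9]. We need a version for meshes, with constants independent of the operator and of the dimension.

LEMMA 4.1. *Let $G\in\mathcal L(U,Y)$ and suppose that $\sigma_n(Gv)\le\eta$ whenever $\|v\|\le1$. Then there is a bisection mesh $\mathcal T$ with $|\mathcal T|\lesssim n$ and $\|P_{\mathcal T}^\perp G\|\lesssim\eta$.*

*Proof.* For $T\in\mathbb F$ with children $T',T''$, put $d_T=e_T-e_{T'}-e_{T''}$. This is a nonnegative quadratic form on $Y$, because $d_T(w)$ is the squared norm of the difference of two nested orthogonal projections of $\nabla w|_T$.

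Under uniform refinement, the sum of the errors $e_T(w)$ tends to zero by density of piecewise constant vector fields. Telescoping therefore gives

$$E_{\mathcal A}(w)=\sum_{T\notin\mathcal A}d_T(w),\qquad\sum_{T\in\mathbb F}d_T(w)\le\|w\|^2. \tag{4.1}$$

We first treat averages. Let $v_1,\dots,v_k$ lie in the unit ball and let $\mu_i\ge0$ sum to one. Diagonalize

$$\sum_i\mu_i\,v_i\otimes v_i=\sum_ja_j\otimes a_j$$

with finitely many orthogonal vectors $a_j$. Then $\sum_j\|a_j\|^2\le1$. Let $v=\sum_j\pm a_j$ with independent uniform signs. Every realization has $\|v\|\le1$, so we can choose a tree $\mathcal A(v)$ with $\#\mathcal A(v)\le n$ and $E_{\mathcal A(v)}(Gv)\le\eta^2$. The set

$$\mathcal A=\{T:\ \mathbb P(T\in\mathcal A(v))>1/12\}$$

is a tree with at most $12n$ elements.

The random variable $D=d_T(Gv)$ is a quadratic form in the signs with a positive semidefinite matrix $(A_{ij})$. Hence

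$$\mathbb ED^2=(\operatorname{tr}A)^2+2\sum_{i\ne j}A_{ij}^2\le3(\mathbb ED)^2.$$

For $T\notin\mathcal A$, the Cauchy–Schwarz inequality gives $\mathbb E[D\,1_{T\in\mathcal A(v)}]\le\frac12\mathbb ED$. Thus $\mathbb ED\le2\,\mathbb E[D\,1_{T\notin\mathcal A(v)}]$. Since $\mathbb ED=\sum_i\mu_id_T(Gv_i)$, summation over $T\notin\mathcal A$ yields

$$\sum_i\mu_iE_{\mathcal A}(Gv_i)\le2\,\mathbb E\,E_{\mathcal A(v)}(Gv)\le2\eta^2. \tag{4.2}$$

We now pass from averages to the supremum. Let $\mathcal Z$ be the set of $\zeta\in[0,1]^{\mathbb F}$ with $\sum_T\zeta_T\le12n$ and with $\zeta_{T'}\le\zeta_T$ whenever $T'$ is a child of $T$. It is convex, and it is compact in the product topology. By (4.1), the affine functions

$$H_v(\zeta)=\sum_T(1-\zeta_T)\,d_T(Gv)$$

are continuous on $\mathcal Z$.

For a continuous function that is affine in each of two variables on compact convex sets, minimum and maximum can be interchanged [16]. Since $\mathcal Z$ contains the indicator of the tree in (4.2), we obtain

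$$\min_{\zeta\in\mathcal Z}\max_iH_{v_i}(\zeta)=\max_\mu\min_{\zeta\in\mathcal Z}\sum_i\mu_iH_{v_i}(\zeta)\le2\eta^2.$$

The closed sets $\{H_v\le2\eta^2\}$, $\|v\|\le1$, thus have the finite intersection property. Let $\zeta$ be a common point. Then $\mathcal A^*=\{T:\zeta_T>1/2\}$ is a tree with at most $24n$ elements, and $E_{\mathcal A^*}(Gv)\le2H_v(\zeta)\le4\eta^2$ for all $\|v\|\le1$. Now apply (2.1). ◻

LEMMA 4.2. *Let A.1 and A.2 hold, let $0<\tau\le1$ and let $\bar u\in U$. There is a bisection mesh $\mathcal T(\bar u)$, determined by $\tau$, $S(\bar u)$ and $S'(\bar u)$, with $|\mathcal T(\bar u)|\lesssim\tau^{-1/s}$ and the following property. For each of its refinements $\mathcal T$ and all $\|u-\bar u\|\le\sqrt\tau$,*

$$\|P_{\mathcal T}^\perp S(u)\|\lesssim\tau,\qquad\|P_{\mathcal T}^\perp S'(u)\|\lesssim\sqrt\tau.$$

*Proof.* Put $n=\lceil\tau^{-1/s}\rceil$. For $\|v\|\le1$, Taylor's formula gives

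$$\big\|S(\bar u+\sqrt\tau\,v)-S(\bar u)-\sqrt\tau\,S'(\bar u)v\big\|\le\tau/2.$$

By A.2 and the overlay estimate, $\sigma_{2n}(S'(\bar u)v)\le3\sqrt\tau$. Let $\mathcal T(\bar u)$ be the overlay of a mesh attaining $\sigma_n(S(\bar u))$ and the mesh of Lemma 4.1 for $G=S'(\bar u)$. Both estimates then hold at $\bar u$. They extend to the ball by Taylor's formula and $\|S''\|\le1$. ◻

### 4.2. Multilevel gradient algorithm.

The iterations are grouped into epochs. The mesh is extended at the start of each epoch and is reset after a fixed number of epochs.

ALGORITHM 4.3.

**S.0.** Set $u_0=0$ and $\tau=c_0\varepsilon$, with a small constant $c_0\in(0,1]$ fixed in the proof below. Put

$$n=\lceil\tau^{-1/s}\rceil,\qquad k_0=\lceil12\sqrt\tau/\varepsilon\rceil,\qquad E=\lceil(192\varepsilon^{-2}+1)/k_0\rceil,\qquad E_K=\max\{1,\lceil E/(K+1)\rceil\}.$$

For $k=0,1,2,\dots$:

**S.1.** If $k_0E_K$ divides $k$, set $\mathcal T=\mathcal T_0$. In either case, evaluate at $(0,u_k)$ to obtain $S(u_k)$ and $S'(u_k)$.

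**S.2.** If $k_0$ divides $k$, start an epoch as follows. Overlay $\mathcal T$ with $\mathcal T(u_k)$ from Lemma 4.2. Put $\bar y=P_{\mathcal T}S(u_k)$ and evaluate at $(\bar y,u_k)$. Then overlay $\mathcal T$ with a mesh attaining $\sigma_n(\nabla_yf(\bar y,u_k))$.

**S.3.** Put $y_k=P_{\mathcal T}S(u_k)$ and evaluate at $(y_k,u_k)$. Compute the discrete adjoint state and the discrete reduced gradient,

$$\lambda_k=-P_{\mathcal T}\nabla_yf(y_k,u_k),\qquad g_k=\nabla_uf(y_k,u_k)-S'(u_k)^*\lambda_k.$$

**S.4.** If $\|g_k\|\le\varepsilon/2$, overlay $\mathcal T$ with a mesh attaining $\sigma_n(\nabla_yf(y_k,u_k))$. Evaluate at $(y_k,u_k)$ on the new mesh and return $(y_k,u_k,-P_{\mathcal T}\nabla_yf(y_k,u_k))$.

**S.5.** Otherwise set $u_{k+1}=u_k-\frac{\varepsilon}{12}\,g_k/\|g_k\|$.

The steps use ordinary Galerkin quantities. Information beyond the current finite element space is needed only to select the meshes.

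### 4.3. Upper bound result.

THEOREM 4.4. *For a suitable constant $c_0$, let $0<\varepsilon\le1$ and $K\in\mathbb N_0\cup\{\infty\}$. On every problem in $\mathfrak P_s$, Algorithm 4.3 returns an $\varepsilon$-stationary triple and coarsens at most $K$ times. It makes $\lesssim\varepsilon^{-2}$ evaluations, all on meshes with $\lesssim\Phi(\varepsilon,K)$ elements.*

*Together with Theorem 3.5, this shows that the optimal worst-case work in the model of section 2.3 is $\simeq\varepsilon^{-2}\Phi(\varepsilon,K)$ for small $\varepsilon$, uniformly in $K$.*

*Proof.* By A.1, the reduced objective $\hat f(u)=f(S(u),u)$ satisfies $|\hat f|\le1$ and $\|\hat f''\|\le3$.

Consider an epoch with first control $\bar u$. Its controls satisfy $\|u_k-\bar u\|\le(k_0-1)\varepsilon/12\le\sqrt\tau$. Lemma 4.2 gives, for the mesh in S.3,

$$\|\bar y-S(\bar u)\|+\|y_k-S(u_k)\|\lesssim\tau,\qquad\|P_{\mathcal T}^\perp S'(u_k)\|\lesssim\sqrt\tau. \tag{4.3}$$

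By A.1, A.2 and (4.3), we have $\sigma_n(\nabla_yf(\bar y,\bar u))\lesssim\tau$. Since $\|(y_k,u_k)-(\bar y,\bar u)\|\lesssim\sqrt\tau$, the last overlay in S.2 ensures

$$\|P_{\mathcal T}^\perp\nabla_yf(y_k,u_k)\|\lesssim\sqrt\tau.$$

The adjoint error enters the gradient error only through a product:

$$\|g_k-\nabla\hat f(u_k)\|\le2\|y_k-S(u_k)\|+\|P_{\mathcal T}^\perp S'(u_k)\|\,\|P_{\mathcal T}^\perp\nabla_yf(y_k,u_k)\|\lesssim\tau. \tag{4.4}$$

Suppose that the algorithm stops at $k$. Then $\sigma_n(\nabla_yf(y_k,u_k))\lesssim\tau$, again by A.1, A.2 and (4.3). So the first and third terms of (2.2) are $\lesssim\tau$ at the output. The vector in the second term then differs from $\nabla\hat f(u_k)$ by $O(\tau)$. By (4.4), the residual is at most $\varepsilon/2+O(\tau)$.

None of the constants so far depends on $c_0$. Fix $c_0$ so small that this residual is at most $\varepsilon$ and the error in (4.4) is at most $\varepsilon/4$. Every step in S.5 then satisfies

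$$\hat f(u_k)-\hat f(u_{k+1})\ge\frac\varepsilon{12}\Big(\frac\varepsilon2-\frac\varepsilon4\Big)-\frac32\Big(\frac\varepsilon{12}\Big)^2=\frac{\varepsilon^2}{96}.$$

Hence there are at most $192\varepsilon^{-2}$ steps and at most $E\lesssim\varepsilon^{-3/2}$ epochs. Each iteration uses at most four evaluations.

Coarsenings occur only at the resets in S.1 with $k>0$. Their number is at most $\lfloor(E-1)/E_K\rfloor\le K$. Each epoch adds $\lesssim\varepsilon^{-1/s}$ elements, and so does S.4. All meshes therefore have $\lesssim E_K\varepsilon^{-1/s}\lesssim\Phi(\varepsilon,K)$ elements. ◻

In particular, order $\varepsilon^{-3/2}$ coarsenings are necessary and sufficient for worst-case work of order $\varepsilon^{-2-1/s}$.

## 5. The refinement criterion for the adjoint equation.

The product in (4.4) is of the kind familiar from goal-oriented error control [4]. It permits an adjoint error of order $\sqrt\varepsilon$ until the final iteration. The method of [21] instead keeps the adjoint residual proportional to the discrete optimality residuals in every iteration. We show that this can cost a further factor $\varepsilon^{-1/2}$.

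Let the stopping tolerance be $\varepsilon$, and suppose that the discrete state and adjoint equations hold exactly. Then the test [21, (3.34b)] and the reliability bound [21, (3.33b)] imply

$$\|P_{\mathcal T}^\perp\nabla_yf(y_k,u_k)\|\le c_*\max\{\|\hat g_k\|,\varepsilon\} \tag{5.1}$$

before a step is taken. Here $\hat g_k$ is the discrete reduced gradient and, in the notation of [21], $c_*=C_3\max\{\tilde c_5,\tilde c_6\}$. We prescribe a slow Newton sequence by interpolation, as in [7], and give each iterate its own adjoint state.

THEOREM 5.1. *Consider [21, Algorithm 3.9] with fixed parameters, $V=Y$, $U_h=U$, starting point $(0,0)$, exact Hessians, and exact solutions of all linear systems and subproblems. Assume that its meshes are as in section 2.1, that refinement never increases the local mesh size, and that the reliability constant $C_3$ is independent of the problem.*

*For every sufficiently small stopping tolerance $\varepsilon$, there is a problem in $\mathfrak P_s$ with $U=\mathbb R$ on which the algorithm cannot terminate before performing $c\varepsilon^{-2}$ iterations on meshes with at least $c\varepsilon^{-2-1/s}$ elements. The constant $c>0$ may depend on $c_*$, but not on $\varepsilon$ or the marking strategy.*

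*Proof.* Let $\delta=4^{-J}$ and $M=\delta^{-2}$, and take $\varphi_1,\dots,\varphi_M$ from Lemma 3.1. With $\chi$ from section 3.2, define

$$a(t)=-\frac t2\,\chi\Big(\frac t{4M}\Big)+\frac12\sum_{k=0}^M\chi(2(t-k))\big[(t-k)^2-(t-k)\big].$$

Then $|a|\lesssim M$ and $|a'|+|a''|\lesssim1$. For $k=0,\dots,M$ we have

$$a(k)=-k/2,\qquad a'(k)=-1,\qquad a''(k)=1.$$

Put $\theta=\min\{1,1/(2c_*)\}$, $B=0$ and

$$f(y,u)=\kappa\delta^2\Big[\theta\,a(u/\delta)+\sum_{m=1}^M\chi\big(2(u/\delta-m)\big)\tanh\big((y,\varphi_m)_Y/\delta\big)\Big].$$

At most one cutoff in the sum is nonzero at any $u$. All states vanish, and each adjoint state is a multiple of some $\kappa\delta\varphi_m$ with a coefficient of modulus at most one. By Lemma 3.1(i), the problem belongs to $\mathfrak P_s$ for a sufficiently small constant $\kappa>0$ independent of $\delta$.

Choose $J$ such that $\kappa\theta\delta/4\le\varepsilon<\kappa\theta\delta$. For small $\varepsilon$ we have $\delta<\Delta_{\min}$, where $\Delta_{\min}$ is the lower bound that the algorithm imposes on the trust-region radius initially and after accepted steps.

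We show by induction that $(y_k,u_k)=(0,k\delta)$ for $k\le M$. Let this hold for some $k<M$. The constraint is satisfied exactly, so the quasi-normal step is zero. Since $B=0$, the tangential step has no state component.

On every mesh, the reduced gradient is $-\kappa\theta\delta$ and the reduced Hessian is $\kappa\theta$. The stopping test therefore fails, and the trust-region subproblem has the solution $\delta$. The predicted and the actual reduction both equal $\kappa\theta\delta^2/2$. The additional acceptance condition [21, (3.23)] holds because all constraint residuals vanish. Hence the step is accepted, which completes the induction. If a refinement loop does not end, the algorithm does not terminate and there is nothing to prove.

For $1\le k<M$ we have $\nabla_yf(0,k\delta)=\kappa\delta\varphi_k$. Thus (5.1) forces

$$\|P_{\mathcal T}^\perp\varphi_k\|\le c_*\theta\le1/2.$$

By Lemma 3.1(ii)–(iv), the mesh on which step $k$ is taken has $\gtrsim k\delta^{-1/s}$ elements. The iterations $M/2\le k<M$ give the assertion. ◻
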